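# Online Optimisation with Loss Feedback Alone – From Generalised Convergence to the Optimal Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** No-regret learning guarantees that realisable losses vanish in a generalised sense, but it permits large errors to recur forever. We determine how fast the losses can be made to converge in the classical sense when the learner observes nothing except the loss it suffers. The loss functions may change adversarially at every stage. They need only be Lipschitz and star-convex about a common zero. We devise one randomised learner that, for all $\epsilon$ simultaneously, suffers a loss above $\epsilon$ at only $O_d(\log^3(1/\epsilon)\log\log(1/\epsilon))$ stages of the infinite time axis, in expectation. We prove that every learner can be forced to suffer $\Omega(d\log^3(1/\epsilon))$ such losses, even if the loss functions are convex. For a prescribed $\epsilon$, a recursive algorithm attains the upper bound with a constant of order $d^4$, and its losses also converge to zero. As an application, we obtain adaptive controllers with almost sure asymptotic tracking for plants whose unknown control direction may change at every time step.

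## 1 Introduction

An adaptive system often has to improve its decisions while knowing only how badly each of them turned out. A controller can measure its tracking error, for instance, but it cannot compute the gradient of that error unless it knows how its inputs act on the plant. Its decisions also influence the situations it will face next, so statistical assumptions on these situations are hard to justify. Nevertheless, we would like to know that large errors will cease, and how many of them to expect.

Calliess [1] approached this problem through online programming. He showed that if some parameter incurs zero loss at every stage, then the losses of any no-regret algorithm vanish *with increasing permanence (i.p.)*: they stay small over ever longer intervals. He derived a corresponding guarantee for model-reference adaptive control. He noted that this notion is weak, suggested that it can be easier to achieve efficiently than classical convergence, and asked for rates and stronger guarantees under Lipschitz and convexity assumptions.

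We answer this question for pure loss feedback, also called one-point bandit feedback. Let $N(\epsilon)$ be the total number of stages with loss above $\epsilon$, and write $L=\log(1/\epsilon)$. On the unit ball of $\mathbb R^d$, for $\epsilon\le 1/d$ below an absolute constant, we prove
$$c\,d\,L^3\;\le\;\inf_{\text{learner}}\ \sup_{\text{environment}}\mathbb E N(\epsilon)\;\le\;C\,d^4L^3\log L .$$
For each fixed $d$, a single learner attains the order $L^3\log L$ for all $\epsilon$ at once. Its $n$-th largest loss is therefore at most $\exp(-n^{1/3-o(1)})$, and the exponent $1/3$ cannot be improved in a worst-case guarantee.

Such a rate does not follow from a regret bound. Regret of order $\sqrt T$ allows $\sqrt T/\epsilon$ large losses among the first $T$ stages, and even bounded regret gives only $N(\epsilon)=O(1/\epsilon)$. The cube is also specific to the combination of loss feedback and changing losses. In the convex case, order $L$ suffices if gradients are revealed [2] or if the loss function never changes [3].

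Sec. 2 explains how $N(\epsilon)$ quantifies convergence. Sec. 3 states the learning guarantees and discusses earlier work. Sec. 4 applies them to control, and Sec. 5 lists what remains open. The longer derivations are given in full in the supplementary material.

## 2 Quantifying Convergence and Permanence

Recall from [1] that a non-negative sequence $(s_t)$ vanishes with increasing permanence if, for every $\epsilon>0$, it contains arbitrarily long runs of terms not exceeding $\epsilon$. We cannot hope for a rate in terms of $t$, because the environment may postpone all informative stages for as long as it likes. We therefore count the large terms, wherever they occur.

**Definition 1 (Error count).** The *error count* of a non-negative sequence $(s_t)_{t\in\mathbb N}$ is $N(\epsilon):=\#\{t\in\mathbb N: s_t>\epsilon\}$.

**Remark 1.** The following facts are immediate.

- The sequence converges to zero classically if and only if $N(\epsilon)<\infty$ for every $\epsilon>0$.
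- In that case, its $n$-th largest term is at most $\epsilon$ if and only if $N(\epsilon)<n$.
- The first $T$ terms contain a run of at least $(T-N(\epsilon))/(N(\epsilon)+1)$ terms not exceeding $\epsilon$. So a finite count also gives permanence that grows linearly in time.

Throughout, $|\cdot|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball of $\mathbb R^d$, and $L=\log(1/\epsilon)$. We write $x_+=\max(x,0)$ and $\log_+x=\log\max(x,1)$.

## 3 Online Programming with Loss Feedback

### 3.1 Background: realisable losses and bandit algorithms

Let $\Theta\subseteq\mathbb B$ be a non-empty compact convex parameter set.

**Definition 2 (Admissible loss).** A non-negative function $\ell$ on a convex set containing $\theta^*$ is *admissible for $\theta^*$* if it is 1-Lipschitz and
$$\ell\bigl((1-s)\theta+s\theta^*\bigr)\le(1-s)\,\ell(\theta)\qquad\text{for all }\theta\text{ and all }s\in[0,1].\tag{1}$$

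In other words, $\ell$ vanishes at $\theta^*$ and is star-convex about it. Every non-negative convex 1-Lipschitz function with $\ell(\theta^*)=0$ is admissible. On $\Theta$, admissible losses are at most 2.

The environment fixes an unknown $\theta^*\in\Theta$. At stage $t$ it selects a loss $\ell_t$ admissible for $\theta^*$. This choice may depend on the whole past, including the learner's earlier random draws. The learner then draws $\theta_t\in\Theta$ using fresh randomness and observes only the number $\ell_t(\theta_t)$. All selection rules are taken to be measurable. From now on, $N(\epsilon)$ is the error count of $(\ell_t(\theta_t))_t$.

**Example 1.** Let $\ell_t(\theta)=|g_t(\langle x_t,\theta\rangle)-g_t(\langle x_t,\theta^*\rangle)|$. Here the regressor $x_t\in\mathbb B$ is hidden, and $g_t$ is an unknown link function with slopes in a known interval $[\chi,1]$, $\chi>0$. This loss need not be convex, but it satisfies (1) with the factor $(1-s)^\chi$. Hence a constant multiple of $\ell_t^{1/\chi}$ is admissible. Passing to this power changes $L$ only by a constant factor, so our rates apply.

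For adversarial convex losses, learning from one loss value per stage was studied in [4]. Regret of order $\sqrt T$ is attainable up to logarithmic factors [5, 6], recently with dimension dependence $d^{3/2}$ [7]. When separating directions are revealed, the cumulative loss in the realisable case can be bounded independently of the horizon [8, 9, 10].

Classical convergence by itself follows from a packing argument of the kind used in [11]. Each observed loss excludes an open ball of that radius around $\theta_t$, which gives $N(\epsilon)=O(1/\epsilon)^d$.

The closest earlier work is that of Lee and Valiant [12]. They optimise a fixed star-convex function, or independent draws of such functions with a common centre, using a number of evaluations polynomial in $d$ and $L$. Their method is an offline search for a prescribed accuracy, and it queries points outside the current feasible region. We know of no earlier polylogarithmic bound on $N(\epsilon)$ under loss feedback for adversarially changing losses, and of no earlier cubic lower bound.

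We borrow several ideas:

- estimating derivatives by integration by parts, from [4];
- taking the logarithm of the loss and ignoring thin axes of an ellipsoid, from [12];
- accumulating quadratic surrogate losses, from [13, 6];
- replacing a log-determinant potential by a trace power, from [9];
- extending losses beyond $\Theta$ by means of the gauge function, from [14, 6].

### 3.2 The optimal convergence rate

**Theorem 1.** *For every $d$ and $\Theta$ there is a learner with the following property. In every environment there is a random variable $M$, with $\mathbb P(M>k)\le2^{-k}$ for all $k\in\mathbb N_0$, such that*
$$N(\epsilon)\le C_d\,M\,L^3\log L\qquad\text{for all }\epsilon\le e^{-2}.$$
*The constant $C_d$ depends only on $d$. In particular, $\mathbb EN(\epsilon)\le 2C_dL^3\log L$ and $\ell_t(\theta_t)\to0$ almost surely.*

The exponent 3 is optimal, even for learners that know $\epsilon$ and have unlimited computational resources.

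**Theorem 2.** *There are absolute constants $c,\epsilon_0>0$ such that the following holds for $\Theta=\mathbb B$ and $\epsilon\le\min(\epsilon_0,1/d)$. For every learner there are a point $\theta^*$ and a sequence of convex admissible losses, fixed in advance, with*
$$\mathbb EN(\epsilon)\ge c\,d\,L^3 .$$

**Remark 2 (Randomisation is necessary).** Let $\Theta=\mathbb B$ and give a deterministic learner the feedback $2\epsilon$ for $n<(2\epsilon)^{-d}$ stages. By a volume comparison, some $\theta^*\in\mathbb B$ has distance at least $2\epsilon$ from all of $\theta_1,\dots,\theta_n$. The convex admissible losses $\ell_t(\theta)=2\epsilon|\theta-\theta^*|/|\theta_t-\theta^*|$ produce exactly this feedback. So deterministic learners can be forced to have $N(\epsilon)\ge(2\epsilon)^{-d}-1$.

### 3.3 The information in a single loss value

Both of our learners rest on the next lemma. Let $z$ be uniformly distributed on $\mathbb B$, let $\partial_k$ denote differentiation in $z_k$, and put $m=d+2$. For $v,\zeta\in\mathbb R^d$ define the following functions of $z$:
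$$\nu=1-|z|^2,\qquad \omega_v=\nu\,(1+\langle z,v\rangle),\qquad D_k(v,\zeta)=\omega_v-(\zeta_k-z_k)\,\partial_k\omega_v .$$
We have $\nabla\omega_v=-2z(1+\langle z,v\rangle)+\nu v$. For $|v|\le1$ it follows that $0\le\omega_v\le2\nu$ and $|\nabla\omega_v|\le4$. Let $\mathcal V$ be the set of the $2d$ signed coordinate vectors.

**Lemma 1.** *Let $\vartheta:\mathbb R^d\to\mathbb R^d$ be affine. Let $\ell$ be admissible for $\theta^*$ on a convex set containing $\vartheta(\mathbb B)$, and put $f=\ell\circ\vartheta$ on $\mathbb B$.*

*(a) For almost every $z$ and all $\zeta\in\mathbb R^d$, we have $\langle\nabla f(z),\zeta-z\rangle\le|\vartheta(\zeta)-\theta^*|-f(z)$.*

*(b) For every Lipschitz function $\psi$ on $\mathbb B$, we have $\mathbb E[\psi\,D_k(v,\zeta)]=\mathbb E[\omega_v\,(\zeta_k-z_k)\,\partial_k\psi]$.*

*(c) If $a>0$ and $R=d(1+a/m)$, then for every $z$,*
$$\frac1{2d}\sum_{v\in\mathcal V}\Bigl(a\,\omega_v+\sum_kD_k(v,Rv)\Bigr)=\frac{2a}m .$$

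*Proof.* (a) The point $\vartheta(z+s(\zeta-z))$ is at distance $s|\vartheta(\zeta)-\theta^*|$ from $(1-s)\vartheta(z)+s\theta^*$. For interior $z$ and small $s>0$, admissibility gives
$$f(z+s(\zeta-z))\le(1-s)f(z)+s|\vartheta(\zeta)-\theta^*|.$$
Now let $s\downarrow0$ at a point where the Lipschitz function $f$ is differentiable.

(b) The function $\psi\,\omega_v\,(\zeta_k-z_k)$ is Lipschitz and vanishes on the unit sphere. So its $k$-th partial derivative has mean zero.

(c) We have $\sum_kD_k(v,Rv)=d\,\omega_v+\langle z-Rv,\nabla\omega_v\rangle$. The averages over $\mathcal V$ of $\omega_v$, $\langle z,\nabla\omega_v\rangle$ and $\langle v,\nabla\omega_v\rangle$ are $\nu$, $-2|z|^2$ and $\nu-2|z|^2/d$, respectively. The left side of (c) therefore equals
$$a\nu+(R/d-1)(2|z|^2-d\nu)=a\nu+\tfrac am(2-m\nu)=\tfrac{2a}m.\qquad\square$$

The lemma suggests where the cube comes from. By (a), the logarithm of the loss decreases at unit rate or faster in the direction of $\theta^*$. By (b), this decrease can be estimated from loss values. The logarithm ranges over an interval of length about $L$, so detecting the decrease takes about $L^2$ errors. Each detection removes a constant fraction of the candidate parameters, and about $L$ such removals are needed.

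The main difficulty in Thm. 1 is to serve all accuracies at once. Small losses keep changing the sampling distribution, possibly infinitely often, while the evidence from large losses is still being collected. Lem. 3 in the supplementary material shows how evidence gathered under a moving distribution can still be turned into a cut.

### 3.4 A recursive algorithm

The learner of Thm. 1 is not computationally efficient, and our constant $C_d$ grows faster than exponentially in $d$. We now give an efficient alternative with a parameter $a\in(0,1]$.

Assume $r_0\mathbb B\subseteq\Theta$ for some $r_0>0$. Let $\pi(\theta)=\min\{s\ge1:\theta/s\in\Theta\}$ and extend each loss to $\mathbb R^d$ by
$$\tilde\ell_t(\theta)=\frac{r_0}5\Bigl(\pi(\theta)\,\ell_t\bigl(\theta/\pi(\theta)\bigr)+\pi(\theta)-1\Bigr).\tag{2}$$
Playing $\theta/\pi(\theta)\in\Theta$ reveals $\tilde\ell_t(\theta)$. Set
$$\gamma=\frac a{2m},\qquad\beta=\frac1{12d},\qquad g=\frac{36}\beta,\qquad\lambda=6\log\frac3a,\qquad\eta=\frac\gamma{\lambda g^2}.$$

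The state of the algorithm is a strictly convex quadratic function $q$, initially $q(\theta)=|\theta|^2/4$. At each stage we write it in its orthonormal principal axes $u_k$ as
$$q(\theta)=\min q+|y(\theta)|^2,\qquad y_k(\theta)=\langle u_k,\theta-\mu\rangle/w_k,$$
and put $b_k=\beta w_k^{a/2}$. The stage then proceeds as follows.

1. Draw $z$ uniformly from $\mathbb B$ and observe $f=\tilde\ell_t(\vartheta(z))$, where $\vartheta(\zeta)=\mu+\sum_kb_kw_k\zeta_ku_k$. Put $\varphi=f^a$ and $\varphi_k=\min(f,10w_k)^a$.
2. Writing $y/b$ for the vector $(y_k/b_k)_k$, form the quadratic polynomial
$$S(y)=a\varphi\,\omega_y-\tfrac a2\varphi\,\nu+\sum_k\varphi_kD_k(y,y/b)+\gamma\sum_k(\varphi-\varphi_k)(2z_k^2-\nu)-\gamma\varphi,\tag{3}$$
and let $q^+(\theta)=q(\theta)+\eta S(y(\theta))$.
3. If $\varphi>\beta^{-2}$ or $\min q^+>\frac12$, reset $q$ to its initial value. Otherwise replace $q$ by $q^+/\rho$, where $\rho=\max(1,-2\min q^+)$.

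The algorithm stores $O(d^2)$ numbers. A stage needs one symmetric eigendecomposition, one evaluation of $\pi$, and $O(d^3)$ further operations.

**Theorem 3.** *There is an absolute constant $C$ such that, in every environment, this algorithm satisfies*
$$\mathbb E\sum_{t=1}^\infty\ell_t(\theta_t)^a\le C\,(5/r_0)^a\,\frac{d^4}{a^3}\log\frac3a .$$
*In particular, $\ell_t(\theta_t)\to0$ almost surely. If $\epsilon\le\min(r_0/5,e^{-2})$ and $a=1/L$, then $\mathbb EN(\epsilon)=O(d^4L^3\log L)$.*

By Thm. 2, the dependence on $a$ is optimal up to the logarithmic factor.

## 4 Learning-Based Adaptive Control with Unknown Control Direction

Consider a discrete-time control-affine plant under a feedback law that is affine in a parameter $\theta_t\in\Theta$. The deviation $e_t$ of the state from a reference trajectory then obeys
$$e_{t+1}=h_t+B_t\theta_t .$$
The vector $h_t$ and the matrix $B_t$ collect the drift, the disturbances, the input gain and the controller's features. They are unknown and may depend on the past in any way. We only require that they are determined before $\theta_t$ is drawn.

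We assume that a norm $\|\cdot\|$ and constants $\kappa\in[0,1)$, $r\ge0$, $\Gamma>0$ are known such that, for some unknown $\theta^*\in\Theta$ and all $t$,
$$\|h_t+B_t\theta^*\|\le\kappa\|e_t\|+r,\qquad \sup_{|\theta|\le1}\|B_t\theta\|\le\Gamma(1+\|e_t\|).\tag{4}$$
Thus some parameter makes the error contract, up to a level $r$ that accounts for bounded noise and representational error. Following Yakubovich's method of goal inequalities [15], we use the violation of the desired contraction as the loss:
$$\ell_t(\theta)=\frac{\bigl(\|h_t+B_t\theta\|-\kappa\|e_t\|-r\bigr)_+}{\Gamma(1+\|e_t\|)}.\tag{5}$$
The feedback $\ell_t(\theta_t)$ can be computed from $\|e_t\|$ and $\|e_{t+1}\|$ alone.

**Theorem 4.** *Assume (4), and let $\theta_t$ be chosen by the learner of Thm. 1 or Thm. 3 with the losses (5). Then, almost surely,*
$$\limsup_{t\to\infty}\|e_t\|\le\bar r:=\frac r{1-\kappa}.$$
*For the learner of Thm. 1, the expected number of stages with $\|e_t\|>\bar r+\epsilon$ is $O(L^4\log L)$ as $\epsilon\to0$.*

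*Proof.* The losses (5) are convex, 1-Lipschitz and zero at $\theta^*$, so they are admissible. The excess $v_t=(\|e_t\|-\bar r)_+$ satisfies
$$v_{t+1}\le\kappa v_t+\Gamma\ell_t(\theta_t)(v_t+1+\bar r).$$
Let $\epsilon\le1/e$ and $c_1=(1-\kappa)/(2\Gamma(2+\bar r))$. Call a stage *good* if $\ell_t(\theta_t)\le c_1\epsilon$.

At a good stage, $v_{t+1}\le\frac{1+\kappa}2\max(v_t,\epsilon)$. Hence the non-negative quantity $\log_+(v_t/\epsilon)$ does not increase, and it drops by at least $\log\frac2{1+\kappa}$ if $v_{t+1}>\epsilon$. At any other stage it increases by $O(L)$, because $\ell_t\le2$. Its initial value is $O(L)$.

So $v_t>\epsilon$ holds at no more than $O\bigl(L\,(1+N(c_1\epsilon))\bigr)$ stages, with a constant depending on $\kappa,r,\Gamma$ and $e_1$. Both claims follow from Thms. 1 and 3. $\square$

**Example 2.** Suppose the model-reference error dynamics are
$$e_{t+1}=A_0e_t+G_t\Phi_t(\theta_t-\theta^*).$$
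Here $A_0$ is a known Schur matrix, the features $\Phi_t$ obey a known bound that is linear in $\|e_t\|$, and the unknown gains $G_t$ obey a known constant bound. In a norm for which $A_0$ is a contraction, (4) holds with $r=0$. Hence $e_t\to0$ almost surely.

For linearly parametrised models, this replaces the i.p. guarantee of [1, Thm. 5] by classical convergence, and it does not need a uniformly bounded model error. No excitation is assumed. Moreover, $G_t$ may be singular or change sign at every step. By comparison, Nussbaum's controller [16] treats an unknown but constant sign. Extremum seeking [17] treats time-varying directions in continuous time and yields practical stability.

## 5 Conclusions

With realisable Lipschitz star-convex losses, a single loss value per stage suffices for fast classical convergence. The optimal number of errors above $\epsilon$ grows as $\log^3(1/\epsilon)$, up to a factor $\log\log(1/\epsilon)$. This order is attained for all accuracies simultaneously, and a recursive algorithm attains it for any prescribed accuracy.

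Several questions remain open. We do not know whether the doubly logarithmic factor is necessary. The correct dimension dependence lies between $d$ and $d^4$. We have not obtained the simultaneous guarantee of Thm. 1 with a constant polynomial in $d$. Finally, Thm. 4 limits how often large tracking errors occur, but its transients can be large.

## 6 Supplementary material

Expectations of quantities belonging to one stage are conditional on everything determined before $z$ is drawn, including $\ell_t$. We use Ville's inequality: a non-negative supermartingale with initial value $x_0$ ever reaches $x$ with probability at most $x_0/x$.

### 6.1 Derivation of Thm. 1

In this subsection, $C$ and $c$ denote positive constants depending only on $d$. Three further such constants, $\varrho$, $\sigma$ and $A$, will be fixed in that order. The constant $A\ge1$ is taken large, and $C,c$ do not depend on it.

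**The actions.** The learner works in *epochs*. It keeps a compact convex set $K$, which equals $\Theta$ at the start of an epoch and then only shrinks. If $K$ becomes empty, all records are erased and a new epoch begins.

By John's theorem [18], applied in the affine hull of $K$, there are a point $\mu$, orthonormal vectors $u_k$ and numbers $w_k\ge0$ such that
$$\mu+\mathcal E\subseteq K\subseteq\mu+d\,\mathcal E,\qquad\mathcal E=\Bigl\{\sum_kw_k\zeta_ku_k:\zeta\in\mathbb B\Bigr\}.$$
Put $\vartheta(\zeta)=\mu+\frac1{4d}\sum_kw_k\zeta_ku_k$. The learner draws $z$ uniformly from $\mathbb B$ and plays $\theta_t=\vartheta(z)\in K$.

**The records.** The learner keeps separate records for each *level* $H\in\{4,8,16,\dots\}$. Fix a level and set
$$\epsilon_H=2e^{-H},\qquad\delta=\frac{\epsilon_H}{6d},\qquad a=\frac1{2H},\qquad R=d\Bigl(1+\frac am\Bigr),$$
$$\Lambda=AH^3\log H,\qquad\tau=A^{3/4}H^2\log H .$$
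Each stage yields the number $\varphi=\log_+(\ell_t(\theta_t)/\epsilon_H)\in[0,H]$. For every $v\in\mathcal V$ it also yields a point $p_v=\vartheta(Rv)\in\mu+\frac12\mathcal E$ and an affine function
$$S_v(\theta)=\varphi\Bigl(a\,\omega_v+\sum_kD_k\bigl(v,\zeta^v(\theta)\bigr)\Bigr),\qquad
\zeta^v_k(\theta)=\begin{cases}4d\,\langle u_k,\theta-\mu\rangle/w_k,&w_k>\delta,\\ Rv_k,&w_k\le\delta.\end{cases}$$

**Lemma 2.** *(a) We always have $\sum_vS_v(p_v)=4da\varphi/m$.*

*(b) Suppose $\theta^*\in K$, and let $\theta'$ be a vertex of the cube $\theta^*+[-\delta,\delta]^d$. Then $\mathbb ES_v(\theta')\le0$ and $|S_v(\theta')|\le C_0\varphi$, where $C_0$ depends only on $d$.*

*Proof.* Since $\zeta^v(p_v)=Rv$, part (a) is Lem. 1(c).

For (b), put $\zeta=\zeta^v(\theta')$. If $w_k>\delta$, then $|\langle u_k,\theta'-\mu\rangle|\le dw_k+\sqrt d\,\delta\le2dw_k$. So $|\zeta_k|\le8d^2$ for all $k$, which gives the bound on $|S_v(\theta')|$.

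Along the axes with $w_k>\delta$, the vector $\vartheta(\zeta)-\theta^*$ agrees with $\theta'-\theta^*$. Along the other axes it agrees with $p_v-\theta^*\in(d+\frac12)\mathcal E$. Hence $|\vartheta(\zeta)-\theta^*|\le3d\delta=\epsilon_H/2$. Apply Lem. 1(a,b) with $f=\ell_t\circ\vartheta$ and $\psi=\log_+(f/\epsilon_H)$:
$$\mathbb E\Bigl[\varphi\sum_kD_k(v,\zeta)\Bigr]=\mathbb E\bigl[\omega_v\langle\nabla\psi,\zeta-z\rangle\bigr]\le-\tfrac12\mathbb E\bigl[\omega_v\mathbf 1\{f>\epsilon_H\}\bigr]\le-a\,\mathbb E[\omega_v\varphi].\qquad\square$$

**The cuts.** Each level divides the epoch into *phases*. A phase is completed as soon as the sum of $\varphi$ over its stages reaches $\Lambda$. This sum therefore never exceeds $2\Lambda$.

At the start of a phase let $U=K+\delta\mathbb B$. By John's theorem we can fix affine *phase coordinates* in which $U$ lies between the centred balls of radii $1/d$ and $1$. Let $d'=2d(d+1)$. For stage $t$ of the phase define two vectors, both in phase coordinates:

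- $P_t\in[-1,1]^{d'}$ lists the vectors $(1,p_v)$, $v\in\mathcal V$;
- $s_t\in\mathbb R^{d'}$ lists the constant terms and gradients of the functions $S_v$.

By Lem. 2(a),
$$\langle s_t,P_t\rangle=4da\varphi_t/m\ge0.\tag{6}$$

Cover $[-1,1]^{d'}$ by finitely many disjoint half-open grid cubes of side $\sigma\le1$. For a cube $Q$ with lowest corner $P_Q$ and a multi-index $\mathbf n\in\mathbb N_0^{d'}$, define
$$\alpha_t^{Q,\mathbf n}=\mathbf 1\{P_t\in Q\}\prod_{i=1}^{d'}\Bigl(\frac{(P_t-P_Q)_i}{2\sigma}\Bigr)^{n_i},\qquad G^{Q,\mathbf n}=\sum_{t\text{ in the phase}}\alpha_t^{Q,\mathbf n}s_t .$$
The weights lie in $[0,2^{-|\mathbf n|}]$, where $|\mathbf n|=\sum_in_i$, and they are known before $z$ is drawn. The vector $G^{Q,\mathbf n}$ lists the coefficients of $2d$ affine functions $G_v^{Q,\mathbf n}$.

When the phase is completed, the learner keeps only those $\theta\in K$ for which
$$G_v^{Q,\mathbf n}\le\tau\ \text{ on }\ \theta+\delta\mathbb B\qquad\text{for all }Q,\mathbf n,v.\tag{7}$$
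Here $\delta\mathbb B$ refers to the original coordinates. Each condition is a closed half-space constraint or is trivial, so $K$ remains compact and convex. Only finitely many conditions are effective, since $G^{Q,\mathbf n}\to0$ as $|\mathbf n|\to\infty$. A completed phase lasts at least $\Lambda/H$ stages, so only finitely many levels have acted by any given time.

**Lemma 3.** *For suitable $\sigma$ and all large $A$, the set $K$ left after a completed phase satisfies $\operatorname{vol}(K+\delta\mathbb B)\le(1-c)\operatorname{vol}(U)$. This holds for every realisation of the observations.*

*Proof.* Choose a cube $Q$ with $\sum_{t:P_t\in Q}\varphi_t\ge c\Lambda$ and drop it from the superscripts. Let $\mathbf 1_i$ be the $i$-th unit multi-index. By the definition of the weights, for every $\mathbf n$,
$$\sum_t\alpha_t^{\mathbf n}\langle s_t,P_t\rangle=\langle G^{\mathbf n},P_Q\rangle+2\sigma\sum_i\bigl(G^{\mathbf n+\mathbf 1_i}\bigr)_i .\tag{8}$$
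Since $G^{\mathbf n}\to0$, one of these vectors has maximal norm. Call it $G$. Equation (8) with $\mathbf n=0$, together with (6), gives
$$|G|\ge c\Lambda/H=cAH^2\log H.\tag{9}$$
At the maximising index, (8) and (6) give $\langle G,P_Q\rangle\ge-2\sigma d'|G|$. Fix a stage $t_0$ of the phase with $P_{t_0}\in Q$. Then
$$\langle G,P_{t_0}\rangle\ge-3\sigma d'|G|.\tag{10}$$

Let $K_0,\mu,\mathcal E,p_v$ be the objects used at stage $t_0$. If $\operatorname{vol}(K_0+\delta\mathbb B)<\frac12\operatorname{vol}(U)$, we are done. Otherwise consider the symmetric convex body $Z=\frac12(\mathcal E+\delta\mathbb B)$. We have
$$K_0+\delta\mathbb B\subseteq\mu+2dZ,\qquad p_v+Z\subseteq U\quad(v\in\mathcal V).$$

We now work in phase coordinates. The first inclusion bounds the volume of $Z$ from below by a constant depending only on $d$. The second shows that $Z$ lies in the unit ball. A symmetric convex body lies in a slab whose half-width is its inradius. So the inradius of $Z$ is at least $2\varrho$ for some $\varrho=\varrho(d)\in(0,1]$. Thus $U$ contains the ball of radius $2\varrho$ around each $p_v$. We fix $\sigma=\varrho/(18d')$.

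Suppose that, for every $v$, we had $G_v\le\tau$ on the ball of radius $\varrho$ around $p_v$. Then $\Delta_v:=\tau-G_v(p_v)\ge\varrho|\nabla G_v|$. Since $|p_v|\le1$, the coefficient vector of $G_v$ has norm at most $\tau+3\Delta_v/\varrho$. Summing over $v$ and using (10),
$$|G|\le2d\tau+\frac3\varrho\bigl(2d\tau-\langle G,P_{t_0}\rangle\bigr)\le C\tau+\tfrac12|G| .$$
Hence $|G|\le CA^{3/4}H^2\log H$. For large $A$ this contradicts (9).

So some $G_v$ exceeds $\tau$ at a point within distance $\varrho$ of $p_v$. Being affine, it exceeds $\tau$ on at least half of the ball of radius $\varrho$ around that point. This half-ball lies in $U$. By (7) it is disjoint from the new set $K+\delta\mathbb B\subseteq U$, which proves the claim. $\square$

While $K$ is non-empty, the volume of $K+\delta\mathbb B$ lies between those of $\delta\mathbb B$ and $2\mathbb B$. By Lem. 3, an epoch therefore contains at most $CH$ phases of level $H$, including an incomplete one.

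**Lemma 4.** *Let $A$ be large enough. Conditionally on the history at the start of an epoch, $\theta^*$ stays in $K$ forever with probability at least $\frac12$.*

*Proof.* Fix a level $H$, one of its phases, indices $Q,\mathbf n,v$, and a vertex $\theta'$ of $\theta^*+[-\delta,\delta]^d$. Let $K_t$ be the set used at stage $t$. For the stages of this phase put
$$X_t=A^{-1/2}H^{-2}\,2^{|\mathbf n|}\,\alpha_t^{Q,\mathbf n}\,S_{t,v}(\theta')\,\mathbf 1\{\theta^*\in K_t\}.$$
By Lem. 2(b), $\mathbb EX_t\le0$, and $|X_t|\le\frac12$ for large $A$. Moreover,
$$\sum_tX_t^2\le A^{-1}H^{-4}C_0^2H\cdot2\Lambda=2C_0^2\log H .$$
Since $e^{x-x^2}\le1+x$ for $|x|\le\frac12$, the process $\exp\sum_t(X_t-X_t^2)$ is a supermartingale.

Suppose $\theta^*\in K_t$ throughout the phase and $G_v^{Q,\mathbf n}(\theta')>\tau$ at its end. Then $\sum_tX_t>2^{|\mathbf n|}A^{1/4}\log H$. By Ville's inequality, this has probability at most $H^{2C_0^2-2^{|\mathbf n|}A^{1/4}}$.

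The cube $\theta^*+[-\delta,\delta]^d$ contains $\theta^*+\delta\mathbb B$, and the functions in (7) are affine. So $\theta^*$ can be removed only if one of these events occurs. Their total probability is at most
$$\sum_H\sum_{\mathbf n}C\,H^{1+2C_0^2-2^{|\mathbf n|}A^{1/4}},$$
which tends to zero as $A\to\infty$. $\square$

*Proof of Thm. 1.* Let $M$ be the number of epochs. An epoch that retains $\theta^*$ never ends, so Lem. 4 gives $\mathbb P(M>k)\le2^{-k}$.

Given $L\ge2$, choose the level with $2L\le H<4L$. A stage with loss above $\epsilon$ has $\varphi\ge H-L-\log2\ge H/4$. Hence each phase contains at most $8\Lambda/H$ such stages. With at most $CH$ phases per epoch, we obtain
$$N(\epsilon)\le CM\Lambda\le C_dML^3\log L.\qquad\square$$

### 6.2 Derivation of Thm. 2

We construct a random environment that does not react to the learner. Averaging then yields a fixed one.

Put
$$J=\lfloor L/4\rfloor,\qquad n=\lfloor10^{-7}J^2\rfloor,\qquad T=\lceil n\,4^J(\sqrt d+2)^2\rceil,$$
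and take $\epsilon_0$ so small that $n\ge1$. Let $\theta^*=(\xi_1,\dots,\xi_d)/\sqrt d$, with the $\xi_i$ uniform on $[0,1]$. Let $W_1,W_2,\dots$ have density $p(w)=2\sin^2(\pi w)$ on $[0,1]$. All these variables are independent. During the $i$-th block of $T$ stages, $i\le d$, use the losses
$$\ell_t(\theta)=e^{-JW_t}\,|\theta^{(i)}-\xi_i/\sqrt d|,$$
where $\theta^{(i)}$ is the $i$-th coordinate. Afterwards use zero losses. All these losses are convex and admissible.

Fix a block and write $\xi=\xi_i$ and $x_t=\sqrt d\,\theta_t^{(i)}$. Earlier blocks are independent of $\xi$ and can be treated as part of the learner's randomness. The feedback is equivalent to
$$\log|x_t-\xi|-JW_t .$$
Call a stage *far* if $|x_t-\xi|\ge2^{-J-2}$. Since $d\le1/\epsilon$, the loss at a far stage is at least
$$d^{-1/2}e^{-J}2^{-J-2}>e^{-L/2-2J}\ge\epsilon.$$
We show that the block contains at least $Jn/88$ far stages in expectation. Summing over the blocks then proves the theorem.

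**A reference experiment for each scale.** Fix $j\in\{1,\dots,J\}$ and let $h=2^{-j}$. Condition on the dyadic interval of length $h$ that contains $\xi$, and let $\bar x$ be its midpoint. Define
$$r(x)=|x-\bar x|+h,\qquad u(x)=h^2/r(x)^2\in(0,1].$$
Let $T_j$ be the first stage of the block at which the sum of the $u(x_t)$ reaches $n$. Since $r(x_t)\le\sqrt d+2$, this happens within the block. Put
$$Y_j=\sum_{t\le T_j}u(x_t)\,\mathbf 1\{|x_t-\xi|\ge h/4\}\in[0,2n].$$

Let $\mathbb P$ be the true law. Let $\mathbb Q$ be the law obtained when the feedback is $\log r(x_t)-JW_t$ instead. Under $\mathbb Q$, the point $\xi$ is uniform on its interval and independent of the learner's trajectory. Hence $\mathbb E_{\mathbb Q}Y_j\ge n/2$.

**Comparing the two laws.** For every fixed $x$,
$$\mathbb E_\xi\log^2\frac{|x-\xi|}{r(x)}\le108\,u(x).\tag{11}$$
To see this, note that $r(x)-\frac32h\le|x-\xi|\le r(x)$. If $r(x)\ge3h$, the logarithm has absolute value at most $3h/r(x)$, which gives (11). Otherwise $u(x)>\frac19$, and the event $|x-\xi|<r(x)e^{-s}$ has probability at most $6e^{-s}$. The left side of (11) is then at most $\int_0^\infty12se^{-s}\,ds=12$.

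The function $\sqrt p$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$-norm $\pi^2$. So for any shift $\Delta$,
$$1-\int\sqrt{p(w)\,p(w-\Delta)}\,dw=\tfrac12\bigl\|\sqrt p-\sqrt{p(\cdot-\Delta)}\bigr\|_2^2\le5\Delta^2 .$$
Let $H_t$ be one minus the Hellinger affinity of the two feedback laws at stage $t$, given $\xi$ and $x_t$. The relevant shift is $J^{-1}\log(|x_t-\xi|/r(x_t))$. By (11) and independence under $\mathbb Q$,
$$\mathbb E_{\mathbb Q}\sum_{t\le T_j}H_t\le1080\,n/J^2 .$$

Let $\chi=1/512$. In both experiments record $\xi$ and the trajectory up to $T_j$, but abort just before the feedback of any stage $t$ with $\sum_{s\le t}H_s>\chi$. By Markov's inequality, the $\mathbb Q$-probability of aborting is at most $1080\cdot512\cdot10^{-7}<\frac1{16}$.

The laws of the two records have affinity at least $1-\chi$. Indeed, backward induction shows that the affinity of the remaining record is at least $1-\chi'$ when the remaining budget is $\chi'$, because
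$$(1-H_t)\bigl(1-(\chi'-H_t)\bigr)\ge1-\chi'\qquad\text{for }0\le H_t\le\chi'.$$
Their total variation distance is therefore at most $\sqrt{2\chi}=\frac1{16}$. Evaluating $Y_j$ only on records that were not aborted, we get
$$\mathbb E_{\mathbb P}Y_j\ge\frac n2-2n\Bigl(\frac1{16}+\frac1{16}\Bigr)=\frac n4 .$$

**Summing over the scales.** At scale $j$ we have $u(x_t)\le4^{-j}/|x_t-\xi|^2$. So a given stage contributes to $\sum_{j\le J}Y_j$ at most
$$\sum_{j\le J:\ 2^{-j}\le4|x_t-\xi|}\frac{4^{-j}}{|x_t-\xi|^2}\le16\cdot\frac43<22,$$
and it contributes nothing unless it is far. The expected number of far stages is thus at least $Jn/88$. $\square$

### 6.3 Derivation of Thm. 3

We use the notation of Sec. 3.4.

**Lemma 5.** *The extension $\tilde\ell$ in (2) is admissible for $\theta^*$ on $\mathbb R^d$, and $\ell(\theta/\pi(\theta))\le(5/r_0)\,\tilde\ell(\theta)$.*

*Proof.* The inequality is clear. For $s\ge\pi(\theta)$ let $\Psi(\theta,s)=s\,\ell(\theta/s)+s-1$. This function is 1-Lipschitz in $\theta$. For $s'>s$,
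$$\Psi(\theta,s')-\Psi(\theta,s)=(s'-s)\bigl(1+\ell(\theta/s')\bigr)+s\bigl(\ell(\theta/s')-\ell(\theta/s)\bigr).$$
The last term has absolute value at most $|\theta/s'|(s'-s)\le s'-s$. So $\Psi$ is non-decreasing and 4-Lipschitz in $s$. Since $\pi$ is $(1/r_0)$-Lipschitz, $\tilde\ell(\theta)=\frac{r_0}5\Psi(\theta,\pi(\theta))$ is 1-Lipschitz.

For $u\in[0,1]$ let $\theta_u=(1-u)\theta+u\theta^*$ and $s=(1-u)\pi(\theta)+u\ge1$. Then
$$\frac{\theta_u}s=\Bigl(1-\frac us\Bigr)\frac\theta{\pi(\theta)}+\frac us\,\theta^*\in\Theta .$$
By monotonicity and (1),
$$\Psi(\theta_u,\pi(\theta_u))\le\Psi(\theta_u,s)\le(1-u)\,\Psi(\theta,\pi(\theta)).\qquad\square$$

Write the polynomial (3) as $S(y)=S(0)+\langle p,y\rangle+y^\top Qy$ with $Q$ symmetric. Let $\|Q\|$ denote the spectral norm.

**Lemma 6.** *Suppose $\sum_kb_k\le1$.*

*(a) We have $S(0)+(1+\gamma)\sum_kb_kQ_{kk}=\gamma\varphi$.*

*(b) If $\varphi\le\beta^{-2}$, then $|S(y)|\le g\sqrt\varphi$ for all $y\in\mathbb B$. Consequently $|p|\le g\sqrt\varphi$ and $\|Q\|\le2g\sqrt\varphi$.*

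*(c) If $y=y(\theta^*)$ lies in $\mathbb B$, then $\mathbb ES(y)\le-\gamma\,\mathbb E\varphi$.*

*Proof.* (a) We have $D_k(0,0)=\nu-2z_k^2$ and $b_kQ_{kk}=\varphi_k(2z_k^2-\nu)$. All terms containing $\varphi_k$ therefore cancel. Since $\sum_k(2z_k^2-\nu)=2-m\nu$ and $\gamma m=a/2$, what remains is
$$\tfrac a2\varphi\nu+\gamma\varphi(2-m\nu)-\gamma\varphi=\gamma\varphi.$$

(b) From $\varphi_k\le\sqrt\varphi\,(10w_k)^{a/2}$ we get $\varphi_k/b_k\le\sqrt{10\varphi}/\beta$. Hence
$$\Bigl|\sum_k\varphi_kD_k(y,y/b)\Bigr|\le\frac{\sqrt{10\varphi}}\beta\sum_k\bigl(b_k\omega_y+|y_k-b_kz_k|\,|\partial_k\omega_y|\bigr)\le\frac{\sqrt{10\varphi}}\beta\,(2+8)\le\frac{32\sqrt\varphi}\beta .$$
The other terms of (3) total at most $4\varphi\le4\sqrt\varphi/\beta$ in absolute value. The bounds on $p$ and $Q$ follow by taking the odd and even parts of $S$.

(c) Regard $f=\tilde\ell_t\circ\vartheta$ as a function of $z$. Call the index $k$ *thin at $z$* if $10w_k\le f(z)$. Let $\zeta'_k=z_k$ for thin $k$, and $\zeta'_k=y_k/b_k$ otherwise. Since $\vartheta(y/b)=\theta^*$,
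$$|\vartheta(\zeta')-\theta^*|^2=\sum_{k\text{ thin}}w_k^2(b_kz_k-y_k)^2\le(f/5)^2 .$$

First suppose that $f$ is bounded away from zero, so that $\varphi$ and $\varphi_k$ are Lipschitz. Almost everywhere, $\partial_k\varphi_k$ is zero for thin $k$ and equals $af^{a-1}\partial_kf$ otherwise. By Lem. 1(b) and then Lem. 1(a),
$$\mathbb E\sum_k\varphi_kD_k(y,y/b)=\mathbb E\bigl[\omega_y\,af^{a-1}\langle\nabla f,\zeta'-z\rangle\bigr]\le-\tfrac45a\,\mathbb E[\omega_y\varphi].$$
By Lem. 1(b) with $v=\zeta=0$, and since $\tilde\ell_t$ is 1-Lipschitz,
$$\mathbb E\sum_k(\varphi-\varphi_k)(2z_k^2-\nu)=\mathbb E\Bigl[\nu\,af^{a-1}\sum_{k\text{ thin}}z_k\partial_kf\Bigr]\le\tfrac1{10}a\,\mathbb E[\nu\varphi].$$

For general $f$, replace $f$ by $\max(f,\iota)$ in $\varphi$ and $\varphi_k$, where $0<\iota<10\min_kw_k$. The same computations give both bounds with $f^a\mathbf 1\{f>\iota\}$ in place of $\varphi$ on the right. Letting $\iota\downarrow0$ recovers the bounds by bounded convergence.

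Inserting them in (3) and using $\omega_y\le2\nu$, we find
$$\mathbb ES(y)\le\bigl(\tfrac25-\tfrac12+\tfrac\gamma{10}\bigr)a\,\mathbb E[\nu\varphi]-\gamma\,\mathbb E\varphi\le-\gamma\,\mathbb E\varphi.\qquad\square$$

Call the time between two resets an *epoch*. A stage is *regular* if it does not end with a reset.

**Lemma 7.** *For every realisation, $q$ stays strictly convex and $\sum_kb_k\le\frac14$. The sums over the regular stages of any epoch satisfy*
$$\frac{\eta\gamma}2\sum\varphi+\frac14\sum(\rho-1)\le\frac2a .\tag{12}$$

*Proof.* Define
$$F(q)=\frac{4(1+\gamma)}a\sum_kb_k,\qquad V(q)=F(q)-\min q .$$
Initially $w_k=2$, so $\sum_kb_k\le\frac18$. As $\gamma\le\frac16$, the common initial value $F_0$ of $F$ and $V$ is at most $7/(12a)$. Step 3 keeps $|\min q|\le\frac12$.

We show by induction that $V$ does not increase within an epoch. The induction hypothesis gives $F\le F_0+\frac12$, and hence $\sum_kb_k\le\frac14$.

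Let $\varphi\le\beta^{-2}$. By Lem. 6(b), $\eta\|Q\|\le2\eta g/\beta\le\frac12$. So $q^+$ is strictly convex and
$$\min q^+\ge\min q+\eta S(0)-\tfrac12\eta^2g^2\varphi .$$

Let $W=\operatorname{diag}(w_k)$. The squared widths of $q^+$ are the eigenvalues of $X=W(I+\eta Q)^{-1}W$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le\frac12$,
$$X_{kk}\le w_k^2\bigl(1-\eta Q_{kk}+2\eta^2\|Q\|^2\bigr).$$
Concavity of $x\mapsto x^{a/4}$ gives both $\operatorname{tr}X^{a/4}\le\sum_kX_{kk}^{a/4}$ and $(1+x)^{a/4}\le1+ax/4$. Therefore
$$F(q^+)\le F(q)-\eta(1+\gamma)\sum_kb_kQ_{kk}+\tfrac73\eta^2g^2\varphi .$$
Combining these estimates with Lem. 6(a) and $\eta g^2=\gamma/\lambda\le\gamma/6$, we obtain
$$V(q^+)\le V(q)-\eta\gamma\varphi+3\eta^2g^2\varphi\le V(q)-\tfrac12\eta\gamma\varphi .$$

Now suppose $\rho>1$. Then $F(q^+)=V(q^+)+\min q^+\le F_0$, so the numbers $b_k$ of $q^+$ sum to at most $\frac18$. Division by $\rho$ multiplies $F$ by $\rho^{a/4}$. This raises $F$ by at most $(1+\gamma)(\rho-1)/8\le(\rho-1)/4$. The division also raises the minimum from $-\rho/2$ to $-\frac12$. So $V$ drops by a further $(\rho-1)/4$ or more.

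This completes the induction. Since $V\ge-\frac12$ and $F_0+\frac12\le2/a$, summing the decrements gives (12). $\square$

**Lemma 8.** *Conditionally on the history at its start, an epoch lasts forever with probability at least $\frac12$.*

*Proof.* Initially $q(\theta^*)\le\frac14$. Stop the epoch at the first stage with $q^+(\theta^*)>\frac12$, before Step 3 of that stage.

Up to then $q(\theta^*)\le\frac12$, so $|y(\theta^*)|^2=q(\theta^*)-\min q\le1$. It follows that $f\le|\vartheta(z)-\theta^*|\le2\max_kw_k$, and hence
$$\varphi\le2\max_kb_k^2/\beta^2\le\beta^{-2}.$$
Also $\min q^+\le q^+(\theta^*)$. Thus no reset occurs unless we stop.

At each stage up to the stopping time, $S^*=S(y(\theta^*))$ satisfies $\lambda\eta|S^*|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$ and Lem. 6(b,c),
$$\mathbb E\,e^{\lambda\eta S^*}\le1+\lambda\eta\,(\lambda\eta g^2-\gamma)\,\mathbb E\varphi=1 .$$

Division by $\rho$ raises $e^{\lambda q(\theta^*)}$ by at most $\rho-1$. Indeed, there is no increase if $q^+(\theta^*)\ge0$. Otherwise, with $x=-\lambda q^+(\theta^*)/\rho$, the increase is
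$$e^{-x}-e^{-\rho x}\le(\rho-1)\,xe^{-x}\le\rho-1 .$$

Consequently, the stopped process
$$e^{\lambda q(\theta^*)}+\frac8a-\sum_{\text{divisions so far}}(\rho-1),$$
evaluated with $q^+$ at the stopping time, is a supermartingale. By (12), the sum never exceeds $8/a$. So the process is non-negative, and it exceeds $e^{\lambda/2}$ if we stop. By Ville's inequality, the probability of stopping is at most
$$e^{-\lambda/2}\Bigl(e^{\lambda/4}+\frac8a\Bigr)=\Bigl(\frac a3\Bigr)^{3/2}+\frac{8a^2}{27}<\frac12 .\qquad\square$$

*Proof of Thm. 3.* By Lem. 8, the expected number of epochs is at most 2. By (12), the regular stages of an epoch satisfy
$$\sum\varphi\le\frac4{a\eta\gamma}=\frac{16\,\lambda g^2m^2}{a^3}=O\Bigl(\frac{d^4}{a^3}\log\frac3a\Bigr).$$
At these stages $\ell_t(\theta_t)^a\le(5/r_0)^a\varphi$ by Lem. 5. Each epoch has at most one other stage, and there $\ell_t(\theta_t)^a\le2$. This proves the main bound, which implies almost sure convergence.

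Finally, let $a=1/L$ and $\epsilon\le\min(r_0/5,e^{-2})$. Then $(5/r_0)^a\le e$, and every loss above $\epsilon$ contributes more than $1/e$ to the sum. Hence $\mathbb EN(\epsilon)=O(d^4L^3\log L)$. $\square$
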